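# Multi-Randomized Kaczmarz Can Take Time Exponential in the Squared Condition Number on Two Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-randomized Kaczmarz (MRK) method solves a shuffled union of consistent linear systems one row at a time. It converges almost surely when the solution is unique and its swap probability $r$ is small and positive. We show that this guarantee cannot be made efficient. Let $\kappa$ be the scaled condition number, so that with known labels $O(\kappa^2)$ Kaczmarz steps halve the expected squared error. In every dimension $d\ge2$, and for every order of magnitude $\kappa\gtrsim\sqrt d$, we construct a two-class system on which MRK, with uniform sampling and started in $[-1,1]^d$, needs $\exp(\Omega(\kappa^2))$ steps with high probability for every $r\in[0,1]$. For fixed $r>0$ the exponent is sharp on these systems. In the plane, the time is doubly exponential in the input length. For $r\le1/3$ the lower bound persists under greedy row selection. We also show that the largest $r$ guaranteeing almost sure convergence is of order $1/\kappa$, and that on planar Gaussian systems the running time has no finite moment of positive order.

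## 1 Introduction

The randomized Kaczmarz (RK) method reads one row at a time and converges at a rate governed by a condition number [1]. George, Yaniv and Needell [2] extended it to data containing several unlabeled subgroups. Their MRK method keeps one iterate per subgroup and usually updates the iterate nearest to the sampled hyperplane. With a small probability it updates a random iterate instead, and these swaps make it converge almost surely. They remark that the rate given by their proof is slow, although the method is fast in their experiments. Here we show that the slow rate is real, already for two subgroups.

Formally, we are given $m$ equations $M_\ell x=b_\ell$ in $\mathbb R^d$, with hyperplanes $H_\ell$. Each is satisfied by at least one of the unknown vectors $x_*^{(0)},\dots,x_*^{(n)}$. Row $\ell$ is in *class* $i$ if $x_*^{(i)}\in H_\ell$.

**Definition 1** (Scaled condition number). Let $\bar M^{(i)}$ consist of the rows that are in class $i$ and no other class, scaled to unit length. Set
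$$\kappa=\frac{\sqrt m}{\min_i\sigma_{\min}(\bar M^{(i)})}.$$

We always have $\kappa^2\ge(n+1)d$. If the classes were known, RK with uniform sampling would reduce the expected squared error by a factor $1-\kappa^{-2}$ per step [1].

Du, Ozay and Balzano [3] proved local convergence of a related Kaczmarz scheme for switched systems. Alternating minimization [4] and online expectation-maximization (EM) [5] have guarantees for two classes under distributional assumptions on the rows. On the negative side, the two-class problem is NP-hard [4], and EM for mixtures of three or more Gaussians can converge to bad local maxima [6]. NP-hardness gives only conditional lower bounds, and none in fixed dimension. We know of no earlier unconditional exponential lower bound for MRK.

Our approach uses the fact that a swap step is only as long as the smallest residual. We build systems in which such steps change one coordinate very slowly, while a restoring drift holds that coordinate far from its true values. We control the escape time by a drift argument of Hajek [7]. The use of a minimum-cost matching inside a potential is borrowed from work on server problems [8].

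## 2 Limits of the Multi-Randomized Kaczmarz Method

Given iterates $x^{(0)},\dots,x^{(n)}$, write $\mu_\ell=\min_i\operatorname{dist}(x^{(i)},H_\ell)$. One step of MRK is as follows.

**Algorithm 1** (MRK with swap probability $r$ [2]).

1. Sample a row $\ell$, uniformly unless stated otherwise.
2. With probability $1-r$, choose the iterate nearest to $H_\ell$, breaking ties in any way. With probability $r$, choose a uniformly random iterate.
3. Move the chosen iterate a distance $\mu_\ell$ straight toward $H_\ell$.

We use the uniqueness assumption of [2], which implies $\kappa<\infty$.

**Assumption 1.** Any $n+1$ points that together meet every $H_\ell$ are the points $x_*^{(i)}$, in some order.

We measure progress by
$$e_k=\min_{\pi}\sum_{i=0}^n\big\|x_k^{(\pi(i))}-x_*^{(i)}\big\|^2,\qquad T=\min\{k:e_k\le e_0/2\},$$
where $\pi$ ranges over permutations.

**Theorem 1** (Exponential running time). *There are absolute constants $c,C>0$ such that, for every $d\ge2$ and $K\ge C\sqrt d$, there is a two-class system in $\mathbb R^d$ with the following properties. It has $6(d-1)$ rows, satisfies Assumption 1, and has $cK\le\kappa\le CK$. From any initial iterates in $[-1,1]^d$:*

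*(a) for every $r\in[0,1]$, we have $\mathbb P\big(T\le\exp(c\kappa^2)\big)\le\exp(-c\kappa^2)$;*

*(b) for every $r\in(0,1]$, we have $\mathbb E\,T\le(C/r)^{C\kappa^2}$.*

The theorem covers every possible order of magnitude of $\kappa$. When $K\asymp\sqrt d$, both class matrices have bounded ordinary condition number and MRK needs $\exp(\Omega(d))$ steps, so poor scaling is not the cause. When $d=2$ and $K$ is an integer, the six equations take $O(\log K)$ bits to write down, so the time is doubly exponential in the input length. Multiplying $b$ by $R$ replaces the starting cube by $[-R,R]^d$, which accommodates Gaussian initialization with any probability less than one.

The lower bound survives many changes to the algorithm. A *Kaczmarz-type method* keeps two iterates. At each step it selects a row $\ell$ and moves each iterate straight toward $H_\ell$ without passing it. Its choices may be random and may depend on the whole history. Let $\lambda_{\rm n}$ and $\lambda_{\rm f}$ be the distances moved by the nearer and the farther iterate. We consider two conditions, with probabilities conditional on the past and expectations conditional also on $\ell$.

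- **(R) Rare swaps.** A row with larger $\mu_\ell$ is never less likely than a row with smaller $\mu_\ell$, and $\mathbb E(\lambda_{\rm n}-4\lambda_{\rm f})\ge\alpha\mu_\ell$.
- **(F) Frequent swaps.** The row is uniform, and $\mathbb E\lambda_{\rm f}\ge\alpha\mu_\ell$.

**Theorem 2** (Other row and swap rules). *Fix $\alpha\in(0,1/6]$. Theorem 1(a) holds, with systems and constants depending on $\alpha$, for every Kaczmarz-type method that satisfies (R) at all steps or (F) at all steps.*

For two-class MRK, $\mathbb E\lambda_{\rm n}=(1-r/2)\mu_\ell$ and $\mathbb E\lambda_{\rm f}=r\mu_\ell/2$. So with $\alpha=1/6$ it satisfies (R) when $r\le1/3$ and (F) when $r\ge1/3$.

Condition (R) also allows any adaptive schedule $r_k\le1/3$. It allows the three row rules proposed as future work in [2], applied to $\mu_\ell$: max distance [9], sampling Kaczmarz–Motzkin [10], and uniform sampling from a selectable set [11] containing all rows with $\mu_\ell>0$. Condition (F) allows longer swap steps, including full projections.

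Our next result determines how small $r$ must be.

**Theorem 3** (Sharp swap threshold).

*(a) For each $L\ge20$ there is a planar two-class system with six rows, satisfying Assumption 1, with $\kappa^2=3(L^2+1)$ and the following property. If $r\ge35/\kappa$ and the initial iterates lie in the unit disc, then $\mathbb P(e_k\to0)=0$ under every row selection rule.*

*(b) For every system satisfying Assumption 1 and every $0<r\le1/(8\kappa)$, MRK has $e_k\to0$ almost surely from every start.*

For two classes, the proof in [2] needs $r$ of order $\kappa^{-2}$. Theorem 3 shows that the correct order is $\kappa^{-1}$. In particular, no swap probability works for all systems.

## 3 Proofs

### 3.1 A Trap for Both Iterates

Fix $\alpha\in(0,1/6]$ and put
$$w=\frac{\alpha^2}{2000},\qquad\delta=\frac{\alpha^2w}{1000},\qquad W=\frac{80}{\alpha^2}.$$
Let $J=d-1$, and let $\theta>0$ and $\gamma=\theta^2$ satisfy $24J\gamma\le\delta$. We consider rows
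$$x_j+\theta s\,x_d=y,\qquad 1\le j\le J.$$
The rows with a given $j$ form *block* $j$. The *corners* are the four pairs $(\pm1,\pm1)$. We call the system *square* if:

- each block has at most $1/\alpha$ rows;
- every pair $(s,y)$ is within $\delta$ of a corner in both coordinates;
- every block has a row near each corner.

Note that $1\le\|M_\ell\|^2=1+\gamma s^2\le2$.

Write a point as $x=(u_1,\dots,u_J,v/\theta)$. Its residual on a row is $z=u_j+sv-y$. A move toward that row has the form
$$u_j\mapsto u_j-t,\qquad v\mapsto v-\gamma st,\tag{1}$$
where $t$ has the sign of $z$ and $|t|\,\|M_\ell\|^2\le|z|$. The move has length $|t|\,\|M_\ell\|$.

The move shifts $u_j$ toward $y-sv$ without passing it. Hence, if initially $|u_j|\le1$, and $|v|\le\bar v$ at all times so far, then
$$|u_j|\le(1+\delta)(1+\bar v).\tag{2}$$

**Proposition 1.** *On a square system, start both iterates with $|v|\le w/4$ and all $|u_j|\le1$. Under (R) or (F), the probability that some iterate has $|v|>2W$ by time $k$ is at most $(k+1)e^{-c/\gamma}$, where $c>0$ depends only on $\alpha$.*

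The proof has three parts.

1. We show that a potential with bounded increments and negative drift takes exponentially long to cross a wide interval.
2. Under (R), we use a potential measuring the distance to a false solution, in which $v=0$ and the two iterates take the values $u_j=\pm1$.
3. Under (F), we use the squared distance to the origin.

The first part is a standard estimate [7].

**Lemma 1.** *Let $(Y_k)$ be adapted with $Y_0\le A_0$, and let $\tau$ be the first time that $Y_k>A_1$. Let $0<\varepsilon\le B$. Suppose that for $k<\tau$ we have $|Y_{k+1}-Y_k|\le B$, and that the increment has conditional mean at most $-\varepsilon$ whenever $Y_k\ge A_0$. Then*
$$\mathbb P(\tau\le k)\le(k+1)\exp\big(-\varepsilon(A_1-A_0-B)/B^2\big).$$

*Proof of Lemma 1.* Put $\nu=\varepsilon/B^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $e^{\nu Y_k}$ does not increase in conditional mean when $k<\tau$ and $Y_k\ge A_0$. When $k<\tau$ and $Y_k<A_0$, its next value is at most $e^{\nu(A_0+B)}$. Thus $\mathbb Ee^{\nu Y_{k\wedge\tau}}\le(k+1)e^{\nu(A_0+B)}$, and Markov's inequality applies. ∎

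For the second part, define
$$G(p,v)=2\max(|p|,|v|)+|v|/\gamma.$$

**Lemma 2.** *Consider a move (1), along which $|v|\le1$, toward a row near the corner $(\varsigma,\sigma)$. Each of $G(u_j\pm1,v)$ changes by at most $(3+\delta)|t|$ in absolute value. Moreover, the change in $G(u_j-\sigma,v)$ is at most $-(1-\delta)|t|+8\delta$.*

*Proof of Lemma 2.* The first claim follows from (1). For the second, replacing $(s,v)$ by $(-s,-v)$ lets us assume $\varsigma=1$. Put $P=u_j-\sigma+v$ and $Q=u_j-\sigma-v$, so that $G=|P|+|Q|+|v|/\gamma$.

Let $\chi=\operatorname{sgn}t$, and traverse the move at constant speed in time $|t|$. Then
$$P'=-\chi(1+\gamma s),\qquad Q'=-\chi(1-\gamma s),\qquad(v/\gamma)'=-\chi s.$$
Suppose $\chi P>0$. If $\chi Q>0$, then $G'\le-2+s$. If $\chi Q<0$, then $\chi v>0$ and $G'=-2\gamma s-s$. In both cases $G'\le-(1-\delta)$.

Along the move, $\chi z\ge0$ and $|z-P|\le2\delta$, so $\chi P\ge-2\delta$. Since $\chi P$ decreases at rate at least $1$, the time spent with $\chi P\le0$ is at most $2\delta$. During that time $G'\le3+\delta$, which contributes at most the extra $8\delta$. ∎

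*Proof of Proposition 1.* For the selected row, let $\zeta$ be the smaller of the two absolute residuals. Let $t_{\rm n}$ and $t_{\rm f}$ be the parameters in (1) for the nearer and the farther iterate. We condition on the past and on the block $j$ of the selected row. All drift bounds will be uniform in $j$.

**Rare swaps.** For $\sigma=\pm1$, define
$$F_j^\sigma=2\max\big(|u_j^{(0)}-\sigma|,|v^{(0)}|\big)+2\max\big(|u_j^{(1)}+\sigma|,|v^{(1)}|\big).$$
This assigns the target $\sigma$ to iterate $0$ and the target $-\sigma$ to iterate $1$. Our potential is
$$\Phi=\frac{|v^{(0)}|+|v^{(1)}|}{\gamma}+\sum_{j=1}^J\min_\sigma F_j^\sigma.$$
We apply Lemma 1 with $A_0=0.6w/\gamma$ and $A_1=w/\gamma$.

Before $\tau$, both iterates have $|v|\le w$, and so $|u_j|\le1+3w$ by (2). Therefore all residuals are at most $3$ in absolute value, and $F_j^\sigma\le9$. Since $9J\gamma\le w/10$, we have $\Phi_0\le A_0$, and $\Phi\ge A_0$ implies $\max_i|v^{(i)}|\ge w/4$.

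A step changes each $v^{(i)}$ by at most $6\gamma$. So the terms of the other blocks change by at most $24J\gamma\le\delta$ in total. With Lemma 2, this gives $|\Delta\Phi|\le20$.

Suppose the selected row is near $(\varsigma,\sigma)$. Consider the assignment in block $j$ that gives the target $\sigma$ to the nearer iterate. Let $g\ge0$ be the amount by which its cost exceeds $\min(F_j^+,F_j^-)$. Lemma 2 and $3+\delta\le4(1-\delta)$ give
$$\Delta\Phi\le g-(1-\delta)\big(|t_{\rm n}|-4|t_{\rm f}|\big)+9\delta.$$

By (R), the bracket has mean at least $\alpha\zeta/2$ given the row. Also by (R), a row maximizing $\mu_\ell$ within the block is selected with conditional probability at least $\alpha$. That row has $\zeta\ge\zeta_{\max}/\sqrt2$, where $\zeta_{\max}$ is the largest value of $\zeta$ in the block. Hence
$$\mathbb E\,\Delta\Phi\le\mathbb Eg-\tfrac29\alpha^2\zeta_{\max}+9\delta.\tag{3}$$

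Put $q=u_j^{(0)}-u_j^{(1)}$. The bounds $|v|\le w$ and $|u_j|\le1+3w$ imply, for each iterate and each row near $(\pm1,\sigma)$,
$$\big|\,|z|-(1-\sigma u_j)\big|\le9w,\qquad 0\le F_j^\sigma-(4-2\sigma q)\le28w.\tag{4}$$
Assume $\Phi\ge A_0$. There are two cases.

(a) Suppose $|q|>18w$. By (4), the iterate with the larger $u_j$ is nearer to all rows with $y\approx1$, and the other iterate is nearer to all rows with $y\approx-1$. This assignment also has the smaller cost, so $g=0$.

An iterate with target $\sigma$ has residuals within $2\delta$ of $u_j-\sigma\pm v$ on the rows near $(\pm1,\sigma)$. Thus $\zeta_{\max}\ge\max_i|v^{(i)}|-2\delta\ge w/8$, and (3) gives
$$\mathbb E\Delta\Phi\le-\alpha^2w/36+9\delta\le-\alpha^2w/60.$$

(b) Suppose $|q|\le18w$. Then $g\le100w$ by (4). Choose $\sigma$ with $\sigma(u_j^{(0)}+u_j^{(1)})\le0$. Both iterates have $\sigma u_j\le9w$, so $\zeta_{\max}\ge1-18w\ge1/2$. Now (3) gives
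$$\mathbb E\Delta\Phi\le100w-\alpha^2/9+9\delta\le-\alpha^2w/60.$$

Lemma 1 applies with $B=20$ and $A_1-A_0-B\ge0.2w/\gamma$. This proves the claim under (R).

**Frequent swaps.** Let $V=\|x^{(0)}\|^2+\|x^{(1)}\|^2$, and take $A_0=3W^2/\gamma$ and $A_1=4W^2/\gamma$. Initially $V\le A_0$.

Before $\tau$, both iterates have $|v|\le2W$ and $|u_j|\le5W$, so residuals are at most $10W$ in absolute value. Since $50J\gamma\le1$, the inequality $V\ge A_0$ implies that some iterate has $|v|\ge W$.

A move (1) changes $\|x\|^2$ by
$$-2t(z+y)+t^2\|M_\ell\|^2\le|t|(4-|z|)\le4.\tag{5}$$
The left side is at most $400W^2$ in absolute value, so we may take $B=800W^2$.

Assume $V\ge A_0$, and take an iterate with $|v|\ge W$. Choose $\varsigma=\pm1$ with $|u_j+\varsigma v|\ge|v|$. On the rows near $(\varsigma,1)$ and $(\varsigma,-1)$, this iterate has $|z|\ge(1-\delta)|v|-2\ge W/2$.

Take one row near each of these two corners. The other iterate's residuals on them differ by at least $2-2\delta-4\delta W\ge1$. So one of the two rows has $\zeta\ge1/2$, while its larger absolute residual is at least $W/2$.

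This row is selected with conditional probability at least $\alpha$. When it is selected, (F) gives $\mathbb E|t_{\rm f}|\ge\alpha/4$. By (5),
$$\mathbb E\Delta V\le8-\frac{\alpha^2}{4}\Big(\frac W2-4\Big)\le-1.$$
Lemma 1 applies with $A_1-A_0-B\ge W^2/(2\gamma)$. ∎

### 3.2 Exponential Running Time

*Proof of Theorems 1(a) and 2.* For Theorem 1 take $\alpha=1/6$. Let $h=\lceil2/\delta\rceil$ and $\theta=1/K$. Implied constants below depend only on $\alpha$.

For $i\in\{0,1\}$, class $i$ consists of the equations
$$x_j+(-1)^i\Big(1+\frac yh\Big)\frac{x_d}{K}=y,\qquad1\le j\le J,\quad y\in\Big\{-1,\,1,\,1+\frac1h\Big\}.\tag{6}$$
Its solution is $x_*^{(i)}=(-h,\dots,-h,(-1)^ihK)$. When $K\ge C\sqrt d$ with $C$ large, the system is square.

To check Assumption 1, view a block as six lines in the $(u_j,v)$-plane. Three pass through $(-h,h)$, three pass through $(-h,-h)$, and none passes through both. If two points cover all six lines, one of them covers at least three, and hence two of the same class. It is therefore the solution of that class. The other point must then cover the remaining three lines. Applying this in each block proves uniqueness.

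The three values of $s$ in a class are distinct and depend only on $h$. Therefore
$$\|\bar M^{(i)}x\|^2\asymp\sum_j(u_j^2+v^2)=\sum_{j\le J}x_j^2+\frac J{K^2}x_d^2.$$
Thus $\sigma_{\min}^2\asymp J/K^2$, $\sigma_{\max}^2\asymp1$, and $\kappa\asymp K$.

For $C$ large, iterates in $[-1,1]^d$ satisfy the hypothesis of Proposition 1, and
$$h^2K^2\le e_0\le2.1\,h^2K^2.\tag{7}$$
Since $h\ge200W$, as long as both iterates have $|v|\le2W$ we have $e_k\ge2(h-2W)^2K^2>e_0/2$.

Proposition 1 now gives $\mathbb P(T\le k)\le(k+1)e^{-c'K^2}$ for some $c'>0$. Taking $k=\lfloor e^{c'K^2/3}\rfloor$ completes the proof. ∎

### 3.3 The Matching Upper Bound

The following lemma is the argument of [2, proof of Theorem 2], with its parameters made explicit.

**Lemma 3.** *Let $r>0$. Suppose every reachable state has error at most $D^2$. Suppose also that in every reachable state with error greater than $\varepsilon$, a fraction at least $\beta$ of the rows have $\mu_\ell\ge\rho>0$. Then the expected time to reach error at most $\varepsilon$ is at most*
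$$N\Big(\frac{n+1}{\beta r}\Big)^N,\qquad N=\lceil D^2/\rho^2\rceil.$$

*Proof of Lemma 3.* Divide time into rounds of $N$ steps, and fix an optimal labeling at the start of each round. Call a step *good* if it selects a row with $\mu_\ell\ge\rho$ and moves an iterate labeled by a class of that row.

While the error exceeds $\varepsilon$, a step is good with probability at least $\beta r/(n+1)$. A good step moves an iterate toward a hyperplane containing its solution, without passing it. So it lowers the labeled error by at least $\rho^2$. Each round therefore reaches error at most $\varepsilon$ with probability at least $(\beta r/(n+1))^N$. ∎

We next bound all orbits of our system.

**Lemma 4.** *For the system (6) with $K\ge C\sqrt d$, every point reachable from $[-1,1]^d$ by moves (1) has $|v|\le9h^2$ and $|u_j|\le20h^2$.*

*Proof of Lemma 4.* Order the six values of $s$ as $s_1<\dots<s_6$. Their gaps are at least $h^{-2}$. Put $\tau_0=-2$, $\tau_6=2$, and $\tau_a=(s_a+s_{a+1})/2$ for $1\le a\le5$. The weights $\omega_a=(\tau_a-\tau_{a-1})/2$ sum to $2$. With $z_{ja}$ the residual on row $a$ of block $j$, define
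$$\Psi=\frac{|v|}\gamma+\sum_{j,a}\omega_a|z_{ja}|.$$

When $v\ge4h^2$, we have $z_{j1}<\dots<z_{j6}$. Traverse a move toward row $a$ of block $j$ as in Lemma 2. In this region,
$$\Psi'\le-\chi s_a-\chi\sum_{a'}\omega_{a'}\operatorname{sgn}z_{ja'}+8J\gamma.$$
If $\chi=1$, the residuals with $a'\ge a$ are positive, so $\Psi'\le\tau_{a-1}-s_a+8J\gamma$. If $\chi=-1$, those with $a'\le a$ are negative, so $\Psi'\le s_a-\tau_a+8J\gamma$.

Both bounds are negative once $8J\gamma<1/(2h^2)$, which holds for $C$ large. Negating $u$, $v$ and $y$ gives the same conclusion when $v\le-4h^2$.

Let $\bar v$ be the largest value of $|v|$ on a finite path of moves. By (2),
$$0\le\Psi-|v|/\gamma\le8J(1+\bar v)$$
along the path. If $\bar v>4h^2$, compare $\Psi$ at the maximum with $\Psi$ at the last earlier point where $|v|=4h^2$. This gives $\bar v\le4h^2+8J\gamma(1+\bar v)$, so $\bar v\le9h^2$. The bound on $u_j$ follows from (2). ∎

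*Proof of Theorem 1(b).* By Lemma 4 we may take $D=O(K)$. Consider a reachable state with error greater than $e_0/2$.

The coordinates $u_j$ contribute at most $2J(21h^2)^2\le h^2K^2/4$ to the error. By (7), the pair $(v^{(0)},v^{(1)})$ is therefore at distance at least $h/2$ from both $(h,-h)$ and $(-h,h)$.

In each block, $(u_j^{(0)},v^{(0)},u_j^{(1)},v^{(1)})$ thus lies in a compact set that does not depend on $d$ or $K$. On this set $\zeta_{\max}$ is continuous, and it is nonzero by the uniqueness proved in Section 3.2. So every block has a row with $\mu_\ell\ge\rho$, for an absolute constant $\rho>0$.

Lemma 3 with $\beta=1/6$ gives $\mathbb ET\le N(12/r)^N$, where $N=O(\kappa^2)$. ∎

Together with Theorem 1(a), this shows that the exponent $D^2/\rho^2$ implicit in [2] is optimal up to a constant factor.

### 3.4 The Swap Threshold

*Proof of Theorem 3(a).* For $j\in\{-1,0,1\}$, take the rows
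$$\text{class 0: }\ \tfrac jLx_1+x_2=j,\qquad\qquad\text{class 1: }\ x_1+\tfrac jLx_2=j.$$
The solutions are $x_*^{(0)}=(L,0)$ and $x_*^{(1)}=(0,L)$. Assumption 1 follows as in Section 3.2. Both classes have $\sigma_{\min}^2=2/(L^2+1)$, so $\kappa^2=3(L^2+1)$. Hence $r\ge35/\kappa$ implies $r\ge20/L$.

We first find an invariant set. Let $S$ be the union of the six segments
$$x_*^{(0)}+\xi(-1,j/L),\qquad x_*^{(1)}+\xi(j/L,-1),\qquad0\le\xi\le2L.$$
Projecting a point of a class-0 segment onto a class-0 line multiplies $\xi$ by a number in $(0,1]$. Points of the class-1 segments and of the unit disc have $|x_1|\le2$ and $|x_2|\le L$. Their projections onto a class-0 line have
$$\xi=\frac{L-x_1+jx_2/L}{1+j^2/L^2}\in[0,2L].$$
By symmetry, all six projections map $S$ and the disc into $S$. The convex hull $\mathcal C$ of $S$ and the disc is therefore invariant under all moves.

Put $f_0(x)=L-x_1$ and $f_1(x)=L-x_2$. The inequality $|x_2|\le2f_0(x)$ holds on $S$ and on the disc, and so on $\mathcal C$. With its symmetric counterpart, it gives
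$$\|x-x_*^{(i)}\|\le3f_i(x)\qquad(x\in\mathcal C).\tag{8}$$

A move of length $\lambda$ toward a class-$i$ line changes $f_i$ by at most $\lambda/L\le3f_i/L$. A move toward a line of the other class heads toward a point with $f_i\ge L-2$. So $f_0$ and $f_1$ stay positive at both iterates for all time.

Let $U$ be the set of states with $\|x^{(i)}-x_*^{(i)}\|\le1$ for both $i$. Put $Y=f_0(x^{(0)})+f_1(x^{(1)})>0$. Suppose the state is in $U$ and a class-$i$ row is selected. Then iterate $i$ is the nearer one, and $\omega=\mu_\ell/Y\le3$ by (8).

With probability $1-r/2$, iterate $i$ moves, and $Y$ falls by at most $\mu_\ell/L$. With probability $r/2$, the other iterate moves, and $Y$ rises by at least $\mu_\ell/2$. Therefore
$$\mathbb E\frac{Y_k}{Y_{k+1}}\le\frac{1-r/2}{1-\omega/L}+\frac{r/2}{1+\omega/2}\le1+\frac{2\omega}L-\frac{r\omega}{10}\le1.$$

Starting from any time, $1/Y$ is thus a nonnegative supermartingale until the state leaves $U$, and so it has a finite limit almost surely. Hence the probability that the state eventually stays in $U$ with $Y\to0$ is zero.

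The same holds with the iterates exchanged. Only one iterate moves per step, so $e_k\to0$ would force convergence under one fixed labeling. ∎

*Proof of Theorem 3(b).* Fix a labeling and let $V=\sum_i\|x^{(i)}-x_*^{(i)}\|^2$. Choose $\varepsilon>0$ so small that, when $V\le\varepsilon$, the iterate nearest to any $H_\ell$ has its solution on $H_\ell$. In this region, Definition 1 gives $\mathbb E\mu_\ell^2\ge V/\kappa^2$.

Moving the nearest iterate lowers $V$ by $\mu_\ell^2$. Any move raises $V$ by at most $\mu_\ell^2+2\mu_\ell\sqrt V$. By Cauchy–Schwarz,
$$\mathbb E\Delta V\le-(1-2r)\mathbb E\mu_\ell^2+2r\sqrt V\,\mathbb E\mu_\ell\le-(1-2r-2r\kappa)\mathbb E\mu_\ell^2\le-\frac V{2\kappa^2}.$$
From a state with $V\le\varepsilon/2$, the maximal inequality for nonnegative supermartingales shows that $V$ stays at most $\varepsilon$ with probability at least $1/2$. On that event, $V\to0$ almost surely.

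The states reachable from a given start lie in a compact set [2, Lemma 1 and proof of Theorem 2]; such boundedness results go back to [12]. On the part of this set with error at least $\varepsilon/2$, the function $\max_\ell\mu_\ell$ has a positive minimum by Assumption 1.

By Lemma 3 with $\beta=1/m$, the process reaches error at most $\varepsilon/2$ almost surely from every reachable state. Each such attempt leads to convergence with probability at least $1/2$, so almost surely one of them does. ∎

## 4 Gaussian Test Problems

The first experiment in [2] uses two Gaussian matrices with two columns. Proposition 1 tolerates perturbations of the rows, so it also gives an average-case bound for problems of this kind.

**Theorem 4** (No finite moments). *Let $M^{(i)}\in\mathbb R^{m_i\times2}$ with $m_0,m_1\ge3$, and let $m=m_0+m_1$. Suppose the entries of both matrices, both solutions and both initial iterates are independent Gaussians with arbitrary means and positive variances. Put $b^{(i)}=M^{(i)}x_*^{(i)}$. There is $c>0$ such that, for every choice of $r\in[0,1]$, even one depending on the instance,*
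$$\mathbb P(T>k)\ge c\,(\log k)^{-(m+4)/2}\qquad(k\ge2).$$
*In particular, $\mathbb ET^p=\infty$ for every $p>0$.*

*Proof of Theorem 4.* Take $\alpha=1/m$ and $h=4/\delta$. Give class $i$ the target solution $(u_*,v_*)=(-h,(-1)^ih)$. Give its rows the target values $s_\ell=(-1)^i(1\pm1/h)$, using both signs.

The resulting pairs $(s_\ell,u_*+s_\ell v_*)$ lie within $\delta/4$ of the corners, and all four corners occur. By continuity there is $\eta\in(0,1)$ such that these pairs stay within $\delta$ of their corners when every parameter changes by at most $\eta$.

For small $\theta$, consider the event that:

- each row has $M_{\ell1}\in[1,2]$, with $M_{\ell2}/(\theta M_{\ell1})$ within $\eta$ of its target;
- each solution equals $(\theta u_*,v_*)$, with both parameters within $\eta$ of their targets;
- both initial iterates lie in $[-\theta,\theta]\times[-w/4,w/4]$.

Gaussian densities are bounded below on compact sets, so this event has probability at least $c_1\theta^{m+4}$.

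On this event, divide equation $\ell$ by $M_{\ell1}$, and multiply all right-hand sides and points by $1/\theta$. This leaves the law of $T$ unchanged. It produces a square system and a start allowed by Proposition 1.

While both iterates have $|v|\le2W$,
$$e_k\ge2(h-1-2W)^2\theta^{-2}>(h+2)^2(1+\theta^{-2})\ge e_0/2.$$
So $T>\exp(c_2/\theta^2)$ with conditional probability at least $1/2$, whatever $r$ is. For large $k$, take $\theta^2=c_2/\log k$. Smaller $k$ are covered by decreasing $c$. ∎

## 5 Conclusion and Future Work

MRK can need $\exp(\Omega(\kappa^2))$ steps on two classes whatever its swap probability, and for fixed $r>0$ this exponent is attained on our examples. Almost sure convergence in general requires $r=O(1/\kappa)$, and that order is sufficient.

We have not optimized the constants in Theorems 1, 2 and 4, and they are far too large for these examples to serve as numerical tests. Theorem 4 is driven by rare instances, so it is consistent with the fast median convergence reported in [2].

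Our lower bounds do not cover restarts, additional iterates, or schedules that alternate between rare and frequent swaps. It would be interesting to know whether any of these gives a running time polynomial in $\kappa$ in fixed dimension. Another question is whether the upper bound $\exp(O(\kappa^2))$ holds, for fixed $m$ and $r$, on all two-class systems in a suitable normalization.
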